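# Gaussian estimates from place cell data: a proof by the product rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linear Gauss–Markov process with a Gaussian initial law, observed through the spike trains of a lattice of place cells with Gaussian tuning curves. Twum-Danso and Brockett showed that if the total firing rate is approximated by a constant, then the conditional density remains Gaussian, and its mean and variance obey equations of Kalman type. We give a simpler proof of this theorem, correcting a misprint in the gain. A Gaussian is determined up to scale by a first order operator that annihilates it, and the product rule carries this operator through both the spikes and the intervals between them. No square is completed, and nothing about Gaussian solutions of the Fokker–Planck equation is assumed.

*Keywords:* Place cells; Poisson processes; Conditional density; Annihilation operator

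## 1. Introduction

Our aim is to prove the main result of Twum-Danso and Brockett (2001), their Theorem 2, from elementary calculus alone. That result concerns an animal whose motion is linear and Gaussian and whose place cells have Gaussian tuning curves. It says that, once the summed firing rate is treated as constant, a mean and a variance suffice to propagate the conditional density.

The filter has a longer history. For a continuum of tuning centers the summed rate is exactly constant, and the corresponding Gaussian filter goes back to Snyder and Fishman (1975) and Rhodes and Snyder (1977). Susemihl, Meir and Opper (2013) and Harel, Meir and Opper (2016) developed its consequences for neural coding. The shortest proofs we know are those of Twum-Danso and Brockett and of Susemihl et al. Both quote the propagation of Gaussians by linear dynamics, and then compute the product of two Gaussians at each spike.

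The argument given here departs from these in two respects.

1. It works with a first order linear equation satisfied by the Gaussian, so that no quadratic form has to be expanded.
2. It handles the motion and the spikes by the same application of the product rule, and quotes no result for either.

The device is borrowed. Characterizing a Gaussian by a first order operator is the starting point of the method of Stein (1972). Transporting such operators under a quadratic generator is familiar from Hörmander (1995) and Hagedorn (1998), and Lasser, Schubert and Troppmann (2018) include diffusion among their examples. The underlying Lie algebra was studied in estimation theory by Brockett and Clark (1980) and Hazewinkel (1985), and Twum-Danso and Brockett use it to motivate their Gaussian solution. Our calculation at a spike is a linear form of the rule that a measurement adds to the gradient of the log density, recently exploited by Iwasaki, Bloch, Lee and Ghaffari (2026). We claim only the assembly of these ideas into a proof of this theorem.

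Sections 2 and 3 set out the models and the equation to be solved. Section 4 contains the theorem and its proof, and Section 5 compares the proof with earlier ones. Appendix A shows that the equation has at most one solution, a point left implicit in the original paper.

## 2. Models for movement and measurement

The state $x(t)\in\mathbb R^n$ is generated from a Wiener process $w$ by

$$\dot x=Ax+B\dot w .$$

With $Q=BB^T$, and with $\nabla$ denoting the column of partial derivatives in $x$, the Fokker–Planck operator is

$$Lu=-\nabla^T(Ax\,u)+\tfrac12\nabla^TQ\nabla u .$$

Let $C$ be an $m\times n$ matrix and let $a,\alpha>0$. The cell indexed by $s\in\mathbb Z^m$ produces a counting process $N_s$ with rate

$$\lambda_s(x)=\frac{a\alpha^m}{\sqrt{(2\pi)^m}}\,e^{-|Cx-\alpha s|^2/2}.$$

We impose no rank, stability or controllability condition on $A$, $B$ or $C$.

The sum of the rates is a continuous periodic function of $Cx$, and hence is bounded. With probability one, therefore, the spikes occur at distinct positive times, with finitely many in any bounded interval. We fix any spike record with these properties. The rest of the argument is deterministic.

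## 3. Reconstruction I: the approximate density equation

The approximation assumed by Twum-Danso and Brockett replaces $\sum_s\lambda_s(x)$ by $a$, its limit as $\alpha\to0$. The unnormalized conditional density then obeys

$$\frac{\partial\rho}{\partial t}=(L-a)\rho+\sum_{s\in\mathbb Z^m}(\lambda_s-1)\,\rho\,\frac{dN_s}{dt}. \tag{1}$$

Equations driven by spikes are read in the Itô sense, so that the size of a jump is computed from the values just before it. We mark values before and after a spike by the subscripts $-$ and $+$. Put

$$M=\frac{\partial}{\partial t}-L+a=\frac{\partial}{\partial t}+(Ax)^T\nabla-\tfrac12\nabla^TQ\nabla+a+\operatorname{tr}A .$$

Then (1) says that

$$M\rho=0\ \text{ between spikes},\qquad \rho_+=\lambda_s\rho_-\ \text{ at a spike of cell } s. \tag{2}$$

By a *solution* we mean a function that satisfies (2), is bounded on bounded time intervals, and between spikes is $C^1$ in $t$, $C^2$ in $x$, and continuous up to the ends of the interval. Appendix A shows that a solution is determined by its initial value, and that admitting measures as solutions produces no others. As in the original theorem, the *conditional density* is the solution of (1) divided by its integral.

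## 4. Reconstruction II: Gaussian solutions from a first order operator

**Theorem 1** (Twum-Danso & Brockett, 2001, Theorem 2). *Let $\rho(0,\cdot)$ be the Gaussian density with mean $\hat x(0)$ and positive definite variance $\Sigma(0)$. Let $\hat x$ and $\Sigma$ satisfy*

$$\frac{d\hat x}{dt}=A\hat x+\sum_{s}(\Sigma^{-1}+C^TC)^{-1}C^T(\alpha s-C\hat x)\frac{dN_s}{dt}, \tag{3}$$

$$\frac{d\Sigma}{dt}=A\Sigma+\Sigma A^T+BB^T+\big((\Sigma^{-1}+C^TC)^{-1}-\Sigma\big)\sum_s\frac{dN_s}{dt}. \tag{4}$$

*Then (1) has exactly one solution, and the conditional density it defines is*

$$\frac{1}{\sqrt{(2\pi)^n\det\Sigma}}\;e^{-\frac12(x-\hat x)^T\Sigma^{-1}(x-\hat x)} .$$

**Remark 1.** The original statement leaves the Gaussian initial condition implicit. Besides some evident typographical slips, it has $(\Sigma+C^TC)^{-1}$ where (3) has $(\Sigma^{-1}+C^TC)^{-1}$. The latter agrees with the formula for the updated mean in the original proof, and the correction is necessary. If $n=m=C=\alpha s=1$, $\hat x_-=0$ and $\Sigma_-=2$, then $\rho_+$ is proportional to $e^{-x^2/4-(x-1)^2/2}$. Its mean is $2/3$, whereas the printed gain gives $1/3$.

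**Remark 2.** The matrix $\Sigma$ stays positive definite. Between spikes the derivative of $e^{-At}\Sigma e^{-A^Tt}$ is $e^{-At}Qe^{-A^Tt}\ge0$, and at a spike $\Sigma_+^{-1}=\Sigma_-^{-1}+C^TC$.

**Proof.** Define

$$g=e^{-\frac12(x-\hat x)^T\Sigma^{-1}(x-\hat x)},\qquad Du=\Sigma\nabla u+(x-\hat x)u .$$

Because $Du=g\,\Sigma\nabla(u/g)$, at each time $Du$ vanishes identically if and only if $u$ is a multiple of $g$. We move $D$ past each of the two operations in (2). Throughout, $u$ is an arbitrary smooth function.

At a spike of cell $s$ we have $\nabla\lambda_s=C^T(\alpha s-Cx)\lambda_s$, and (3) and (4) give $\hat x_+=\hat x_-+\Sigma_+C^T(\alpha s-C\hat x_-)$. By the product rule,

$$\begin{aligned}
D_+(\lambda_su)&=\lambda_s\big[\Sigma_+\nabla u+\big(x-\hat x_++\Sigma_+C^T(\alpha s-Cx)\big)u\big]\\
&=\lambda_s\big[\Sigma_+\nabla u+(I-\Sigma_+C^TC)(x-\hat x_-)u\big]\\
&=\lambda_s\,\Sigma_+\Sigma_-^{-1}\,D_-u ,
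\end{aligned}\tag{5}$$

where the last step uses $I=\Sigma_+(\Sigma_-^{-1}+C^TC)$.

Between spikes, with $M$ acting on vectors entry by entry, the product rule gives

$$M(\nabla u)=\nabla(Mu)-A^T\nabla u,\qquad M(xu)=x\,Mu+Ax\,u-Q\nabla u .$$

Together with (3) and (4), these yield

$$M(Du)-D(Mu)=(\dot\Sigma-\Sigma A^T-Q)\nabla u+(Ax-\dot{\hat x})u=A\,Du . \tag{6}$$

Now take $u=g$, for which $Du=0$. Identities (5) and (6) become $D_+(\lambda_sg_-)=0$ and $D(Mg)=0$. Hence

$$\lambda_sg_-=\kappa\,g_+,\qquad Mg=c(t)\,g ,$$

where $\kappa>0$ and $c$ do not depend on $x$. Evaluation at $x=0$ shows that $c$ is continuous up to the ends of each interval.

Define a positive scalar $\nu(t)$ by $\nu(0)g(0,\cdot)=\rho(0,\cdot)$, with $\dot\nu=-c\nu$ between spikes and $\nu_+=\kappa\nu_-$ at spikes. Then $\nu g$ satisfies (2). It is the only solution by Appendix A, and normalizing it gives the stated density. ∎

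## 5. Comparison with earlier proofs

The earlier argument has three ingredients.

1. The Fokker–Planck equation carries Gaussians to Gaussians, with the stated mean and variance. This is quoted. Its usual proofs use stochastic integrals, the Fourier transform, or a substitution in which an inverse matrix is differentiated.
2. A square is completed in the product of two Gaussians.
3. The resulting mean is rearranged into the innovation form (3).

Identity (6) replaces the first ingredient, and (5) replaces the other two. The proof never differentiates $\Sigma^{-1}$ or a determinant in time, evaluates no integral apart from the final normalization, and never computes $c$ or $\kappa$. It also explains the filter: equations (3) and (4) are what make the expressions in (5) and (6) matrix multiples of $Du$.

The simplification lies in what must be known and checked. With its first ingredient left as a quotation, the original proof is about as short as ours.

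One can instead treat each spike as a noisy linear measurement of $Cx$ and appeal to the Kalman filter, but this moves the work into that theorem. The recent short derivation of Chiani, Petris and Win (2026), for example, uses the Gauss–Markov theorem and two matrix inversion identities. It is set in discrete time, so the first ingredient would still be needed.

## Appendix A. Uniqueness

This is the standard maximum principle argument, and it makes no use of Gaussians.

**Lemma 1.** *Two solutions of (1) with the same initial value coincide.*

**Proof.** Agreement is preserved at a spike, so consider an interval $[\tau,T]$ with no spike in $(\tau,T]$, on which the solutions start out equal. Let $v$ be their difference multiplied by $e^{(a+\operatorname{tr}A)t}$. Then $v$ is bounded, $v(\tau,\cdot)=0$ and $Hv=0$, where

$$H=\frac{\partial}{\partial t}+(Ax)^T\nabla-\tfrac12\nabla^TQ\nabla .$$

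For $k>2\|A\|+\operatorname{tr}Q$, the function $b=e^{kt}(1+|x|^2)$ satisfies $Hb>0$.

Suppose that $v-\epsilon b$ is positive somewhere, for some $\epsilon>0$. It then attains its maximum at a point with $t>\tau$. There its time derivative is nonnegative, its gradient vanishes and its Hessian is nonpositive definite, so $H(v-\epsilon b)\ge0$. This contradicts $H(v-\epsilon b)=-\epsilon Hb<0$. Thus $v\le\epsilon b$ for every $\epsilon>0$, and so $v\le0$. The same argument applies to $-v$. ∎

The next two remarks are not needed for Theorem 1. They show that neither the smoothness of solutions nor the invertibility of $\Sigma(0)$ is a real restriction.

**Remark 3.** Uniqueness also holds among weak solutions. These are families of finite measures, with total variation bounded on bounded time intervals, that obey the jump rule in (2) and satisfy

$$\frac{d}{dt}\int f\,d\mu_t=\int\Big(\frac{\partial f}{\partial t}+L^*f-af\Big)d\mu_t$$

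on each closed interval between spikes, for all smooth, compactly supported $f(t,y)$. Here $L^*f=(Ay)^T\nabla_yf+\frac12\nabla_y^TQ\nabla_yf$.

Let $\mu_t$ be the difference of two weak solutions that agree at time $\tau$. For $\eta\in C_c^\infty(\mathbb R^n)$, put $f=\eta(e^{-At}(x-y))$. The chain rule gives

$$\frac{\partial f}{\partial t}+L^*f=-(Ax)^T\nabla_xf+\tfrac12\nabla_x^TQ\nabla_xf .$$

Hence $v(t,x)=e^{at}\int f\,\mu_t(dy)$ is a bounded classical solution of $Hv=0$ that vanishes at time $\tau$. By the proof of Lemma 1, $v=0$ until the next spike. Since $\eta$ is arbitrary, $\mu_t=0$.

**Remark 4.** In the weak class $\Sigma(0)$ may be singular, as it is for a known starting point. One reads $(\Sigma^{-1}+C^TC)^{-1}$ as $(I+\Sigma C^TC)^{-1}\Sigma$, which is continuous on the nonnegative definite matrices.

Apply Theorem 1 with initial variance $\Sigma(0)+\epsilon I$. The total mass of the solution decays at rate $a$ between spikes, because $L$ is a divergence, and at a spike it is multiplied by the conditional mean of $\lambda_s$. As $\epsilon\to0$ the means, variances and masses converge, the masses to positive limits. The integrated weak equation passes to the limit by bounded convergence, and the jump rule does so because $\lambda_s$ is bounded and continuous. By Remark 3, the conditional law is the Gaussian measure with mean $\hat x$ and variance $\Sigma$.
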